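# Fractional and Second-Order Differential Stability for Constrained Optimization Problems with Delta-Convex Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the right-derivative of the solution to a strongly convex constrained problem in a Hilbert space $H$ varies with a real parameter. We assume that the data are sufficiently smooth and that the projection onto the admissible set is a difference of Lipschitz, pointwise convex mappings into an $L^2$ space $Z\supset H$. If the Hessian differs from a multiple of the identity by a compact operator from $Z$ to $H$, then the solution, as a $Z$-valued function of the parameter, is of class $H^s$ for every $s<3/2$. If this operator depends Lipschitz continuously on the parameter in the Hilbert–Schmidt norm, we bound the variation of the right-derivative. On bounded domains the second derivative then exists as a measure for almost every parameter. Strict complementarity is not required. Examples show that polyhedricity alone gives no such regularity.

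**Résumé**

Nous étudions un problème fortement convexe à données régulières, lorsque la projection sur l'ensemble admissible est delta-convexe. Sous une hypothèse de compacité, la solution est de classe $H^s$, $s<3/2$, en fonction du paramètre. Sous une hypothèse de type Hilbert–Schmidt, nous majorons la variation de sa dérivée à droite.

## 1. Introduction

Sokołowski [18, Theorem 2] considers the minimization of $I_\tau(L_\tau v)+\frac\alpha2\|v-z_\tau\|_H^2$ over a polyhedric set $K$. Under compactness and coercivity assumptions he shows that the solution $u_\tau$ has a right-derivative $q_\tau$, given by a variational inequality.

The first-order theory has since been completed. Compactness is unnecessary, and polyhedricity can be replaced by twice epi-differentiability, which is also a necessary condition; see Do [7], Levy [11], Christof and Wachsmuth [4], and the book [2]. For obstacle problems, Newton differentiability is proved in [5,6], and the bilateral parabolic case is treated in [1]. These results give expansions with remainder $o(\varepsilon)$. They give no rate and no modulus of continuity for $q_\tau$.

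To our knowledge, more regularity is available in three situations:

- The active set has a prescribed structure, as in hypothesis (H3) of [18].
- A comparison principle makes the solution convex in the data [14,5].
- The inverse mapping theorem for delta-convex mappings applies, in finite dimension [19] or for finite dimensional perturbations [8].

We go beyond first order in infinite dimension, with no assumption on the active set and no comparison principle for the optimization problem. We require that the projection onto $K$ be delta-convex with values in an $L^2$ space $Z$ (condition (D)), and that the data have about one more derivative than in [18] (conditions (H1), (H2)). Condition (D) holds for the pointwise polyhedral and ellipsoidal constraints of [18] and for unilateral obstacles. Thus $K$ need not be polyhedric.

If the linearized operator $\alpha^{-1}L_\tau^*D^2I_\tau L_\tau$ is compact from $Z$ to $H$, we prove that $u\in H^s(0,\delta;Z)$ for all $s<3/2$. The remainder is then $O(\varepsilon^s)$ in quadratic mean over $\tau$. If this operator is Lipschitz in $\tau$ for the Hilbert–Schmidt norm, we reach $O(\varepsilon^{3/2})$ and bound the variation of $q_\tau$. For an arbitrary polyhedric set we prove, under (H1), that $q_\tau$ is right-continuous in quadratic mean at every point, and we show that no exponent $s>1$ holds in general.

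The closest earlier work is that of Veselý and Zajíček [19] and Duda [8]. From the theory developed there we borrow the splitting into a finite dimensional part and a small part, and the use of continuous selections. Those theorems concern mappings whose second differences are controlled in norm by a single convex function. A compact operator does not in general provide such control (Example 7), so we work directly with fractional seminorms.

Section 2 contains the estimates for the projection. The main theorem is proved in Section 3 and applied to a parabolic control problem. Section 4 treats the second derivative and the sharpness of the assumptions.

## 2. Delta-Convexity of the Projection

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $P$ the projection onto $K$. The reflection $N=2P-I$ is nonexpansive in $H$. For $f\in H$ and $u=P(f)$ we put

$$C_K(u)=\bigcup_{t>0}t(K-u),\qquad S_K(f)=\overline{C_K(u)}\cap(f-u)^\perp .$$

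The set $K$ is *polyhedric* if $C_K(u)\cap(f-u)^\perp$ is dense in $S_K(f)$ for every $f$. In this case the directional derivative $P'(f;v)$ exists in the norm of $H$ and equals the projection of $v$ onto $S_K(f)$ [9,14].

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $X$ a Banach space.

**Definition 1**

A mapping $\Phi:X\to L^2(\Omega)$ is *convex* if it satisfies the convexity inequality for the a.e. order. A mapping $X\to L^2(\Omega;R^m)$ is *delta-convex* if each of its components is a difference of two convex mappings which are Lipschitz on all of $X$.

When $\Omega$ is a single point, this defines delta-convex mappings into $R^m$. A mapping on an open subset of $R^m$ is *locally delta-convex* if it agrees with such a mapping near each point.

Our assumption on $K$ is the following.

**(D)** $H$ is continuously embedded in $Z=L^2(\Omega;R^m)$, and $P:H\to Z$ is delta-convex.

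The difference quotients of a convex Lipschitz mapping are monotone and bounded in $L^2(\Omega)$, so they converge. Hence under (D) the derivative $P'(f;v)$ exists in the norm of $Z$. It belongs to $H$, because the quotients of $P$ are bounded in $H$.

### Admissible Sets

**Example 1**

Let $H=Z=L^2(\Omega)$ and $K=\{v\mid a\le v\le b\}\ne\emptyset$, where $a,b$ are measurable and may be infinite. Then $P(f)=\max(a,f)-(f-b)^+$, and (D) holds.

**Example 2**

Let $\Omega\subset R^d$ be open and bounded, $H=H^1_0(\Omega)$ with the Dirichlet product, $Z=L^2(\Omega)$, and $K=\{v\mid v\ge\psi\}\neq\emptyset$. It is classical that $P(f)$ is the smallest $v\in K$ with $-\Delta v\ge-\Delta f$. Hence $P$ is convex (cf. [14,5]), and (D) holds.

For vector constraints we use two known facts.

- $C^2$ mappings are locally delta-convex, and so are compositions and products of locally delta-convex mappings [10].
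- If a locally delta-convex bijection between open subsets of $R^m$ has a locally Lipschitz inverse, then the inverse is locally delta-convex [19, Theorem 5.2].

**Proposition 1**

Let $U\subset R^m$ be nonempty, closed and convex.

(i) If, near each boundary point, $U$ is given by finitely many $C^3$ inequalities with linearly independent gradients, then $P_U$ is locally delta-convex.

(ii) If $U$ is a polyhedron, or a compact convex body whose boundary is of class $C^3$ and has positive curvature, then $P_U$ is delta-convex.

*Proof:*

(i) Each point of $U$ has an open neighbourhood $V$ and a $C^3$ diffeomorphism $\Psi:V\to V_0$ with $\Psi(U\cap V)=U_0\cap V_0$, where $U_0=\{x\mid x_1,\dots,x_k\le0\}$. The projection $P_0$ onto $U_0$ is delta-convex. For $f\in P_0^{-1}(V_0)$ set

$$x=\Psi^{-1}(P_0f),\qquad \Gamma(f)=x+D\Psi(x)^T(f-P_0f).$$

The matrix $D\Psi(x)^T$ maps the normal cone of $U_0$ at $\Psi(x)$ onto that of $U$ at $x$. Therefore $P_U(\Gamma(f))=x$, and $\Gamma$ is a bijection of $P_0^{-1}(V_0)$ onto $P_U^{-1}(V)$. Its inverse is given by the same formula with the two sets exchanged, and so is locally Lipschitz. By the facts above, $P_U=\Psi^{-1}\circ P_0\circ\Gamma^{-1}$ is locally delta-convex on $P_U^{-1}(V)$.

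(ii) For a polyhedron, each component of $P_U$ is continuous and piecewise affine. It becomes convex when we add a large multiple of the sum of the distances to the finitely many hyperplanes separating the pieces.

For the second case, we first note that a compactly supported, locally delta-convex function $g$ on $R^m$ is delta-convex. By a partition of unity we may assume that its support lies in an open ball on which $g=\varphi-\psi$, with $\varphi,\psi$ convex and Lipschitz on $R^m$. Then $g+\psi$ is locally convex, hence convex.

Let $\chi$ be smooth, compactly supported and equal to $1$ near $U$. By (i) and this observation, $\chi P_U$ is delta-convex. The support function $p$ of $U$ is of class $C^3$ off the origin, with $D^2p\ge0$ and $D^3p(w)=O(|w|^{-2})$. For $f\notin U$ the vector $w=f-P_Uf$ solves $w+\nabla p(w)=f$. Differentiating twice gives $D^2P_U(f)=O(|f|^{-2})$ at infinity.

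The Lipschitz function $\gamma(f)=|f|-\log(1+|f|)$ satisfies $D^2\gamma\ge(1+|f|)^{-2}I$. Thus each component of $(1-\chi)P_U$ becomes convex when we add a multiple of $\gamma$.

q.e.d.

**Example 3**

Let $\mu$ be finite, $H=Z$, and $K=\{v\mid v(x)\in U\text{ a.e.}\}$ with $U$ as in Proposition 1(ii). Since $P$ acts pointwise, (D) holds. This covers Examples 3 and 4 of [18].

### Action on Curves

Let $\mathbb T=R/2\mathbb Z$. A *curve* in $X$ is a Lipschitz mapping $w:\mathbb T\to X$. We write $\Delta_hw(t)=w(t+h)-2w(t)+w(t-h)$ and, for $1<s<3/2$,

$$[w]_s^2=\int_0^\infty\!\!\int_{\mathbb T}\|\Delta_hw(t)\|^2\,dt\,\frac{dh}{h^{2s+1}},\qquad [w]_*=\sup_{h>0}\frac1{h^2}\int_{\mathbb T}\|\Delta_hw(t)\|\,dt. \tag{2.1}$$

These seminorms may be infinite. They are lower semicontinuous under uniform convergence.

Suppose that $X$ is a Hilbert space. By Parseval's identity, $[w]_s^2$ is a constant multiple of $\sum_{\xi\in\pi\mathbb Z}|\xi|^{2s}\|\hat w(\xi)\|^2$, so it is finite exactly when $w\in H^s(\mathbb T;X)$. Next, $h^{-2}\Delta_hw=w_h''$, where $w_h$ is the convolution of $w$ with $h^{-2}(h-|t|)^+$. Hence $[w]_*$ is the essential variation of $w'$. Both seminorms control $\|w'\|_{L^2(\mathbb T;X)}$.

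For curves in $L^2(\Omega)$ or in $Z$ we also set

$$\{w\}_s=[w]_s,\qquad \{w\}_*=\sup_{h>0}\frac1{h^2}\Big\|\int_{\mathbb T}|\Delta_hw(t)|\,dt\Big\|_{L^2(\Omega)} .$$

We treat the cases $s$ and $*$ together and omit the index. For $S\in L(Z;H)$, the symbol $|S|$ denotes the operator norm in case $s$ and the Hilbert–Schmidt norm in case $*$.

A Hilbert–Schmidt operator is given by a kernel in $L^2(\Omega;H^m)$. If $\beta_S$ is the pointwise norm of this kernel, then

$$\|Sv\|_H\le\int_\Omega\beta_S|v|\,d\mu,\qquad\|\beta_S\|_{L^2(\Omega)}=|S|. \tag{2.2}$$

Consequently, in both cases,

$$[Sw]\le|S|\,\{w\}. \tag{2.3}$$

For $X=R$ and $\Phi(f)=|f|$, case $s$ of the next proposition is due to Bourdaud and Meyer [3] and Oswald [16]. We need a bound independent of dimension.

**Proposition 2**

Let $\Phi:X\to L^2(\Omega)$ be convex and Lipschitz with constant $\ell$. Then every curve $w$ in $X$ satisfies

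$$\{\Phi(w)\}\le c_1\ell\,[w],$$

where $c_1\ge1$ depends only on the index.

*Proof:*

Put $y=\Phi(w)$. By convexity, $\Delta_hy\ge2\Phi(w+\frac12\Delta_hw)-2\Phi(w)$. The negative part therefore satisfies

$$\|(\Delta_hy(t))^-\|_{L^2(\Omega)}\le\ell\,\|\Delta_hw(t)\|. \tag{2.4}$$

Since $\int_{\mathbb T}\Delta_hy\,dt=0$, we have $\int_{\mathbb T}|\Delta_hy|\,dt=2\int_{\mathbb T}(\Delta_hy)^-dt$. This proves case $*$ with $c_1=2$.

In case $s$, let $\|\cdot\|_2$ be the norm of $L^2(\mathbb T\times\Omega)$. For every integer $n\ge1$,

$$\sum_{|j|<n}(n-|j|)\,(\Delta_hy)^+(t+jh)=\Delta_{nh}y(t)+\sum_{|j|<n}(n-|j|)\,(\Delta_hy)^-(t+jh).$$

The weights add up to $n^2$, and their squares add up to at least $n^3/4$. The terms on the left are nonnegative, so the square of their sum is at least the sum of their squares. Hence

$$\tfrac12n^{3/2}\|(\Delta_hy)^+\|_2\le\|\Delta_{nh}y\|_2+n^2\|(\Delta_hy)^-\|_2,$$

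and therefore

$$\|\Delta_hy\|_2\le2n^{-3/2}\|\Delta_{nh}y\|_2+3\sqrt n\,\|(\Delta_hy)^-\|_2 .$$

Let $M_\varepsilon$ be the norm of $h\mapsto\|\Delta_hy\|_2$ in $L^2((\varepsilon,\infty);h^{-2s-1}dh)$. It is finite because $y$ is bounded. By (2.4) and a change of variable,

$$M_\varepsilon\le2n^{s-3/2}M_\varepsilon+3\sqrt n\,\ell\,[w]_s .$$

We choose $n$ with $2n^{s-3/2}\le1/2$ and let $\varepsilon\downarrow0$.

q.e.d.

Case $*$ of the following statement is a form of the mixing lemma of [19]. Case $s$ rests on the sign of the $H^s$ product of nonnegative functions with disjoint supports, as in Musina and Nazarov [15].

**Proposition 3**

Let $y,y_1,\dots,y_J$ be real curves such that $y(t)\in\{y_1(t),\dots,y_J(t)\}$ for all $t$. Then $[y]\le c\sum_j[y_j]$, where $c$ depends only on $J$ and the index.

*Proof:*

We may assume that the right-hand side is finite. The sum of the $j$ largest coordinates is a convex Lipschitz function on $R^J$. By Proposition 2 we may therefore rearrange the values pointwise and assume $y_1\le\dots\le y_J$. Then

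$$y=y_1+\sum_{j<J}\big(\min(y,y_{j+1})-\min(y,y_j)\big).$$

At each point the $j$-th term equals $0$ or $y_{j+1}-y_j$. So it suffices to show that $[v]\le2[d]$ whenever $d=v+\bar v$, where $v,\bar v$ are nonnegative curves with $v\bar v=0$.

*Case $s$.* For $\lambda>0$ let $\mathcal E_\lambda$ be the bilinear form on $H^1(\mathbb T)$ with Fourier multiplier

$$\frac{\xi^4}{\lambda^2+\xi^2}=\xi^2-\lambda^2+\frac{\lambda^4}{\lambda^2+\xi^2}.$$

We have $v\bar v=0$ and $v'\bar v'=0$ a.e., and $(\lambda^2-\partial_t^2)^{-1}$ preserves positivity. Thus $\mathcal E_\lambda(v,\bar v)\ge0$, and so $\mathcal E_\lambda(v,v)\le\mathcal E_\lambda(d,d)$. The integral of the multiplier against $\lambda^{2s-3}d\lambda$ over $(0,\infty)$ is a finite positive multiple of $|\xi|^{2s}$. Hence $[v]_s\le[d]_s$.

*Case $*$.* Here $[d]_*$ is the mass of the measure $|d''|$. If $v>0$ everywhere, then $v=d$. Otherwise $v$ is the uniformly convergent sum of the functions $d\,1_{(a,b)}$, where $(a,b)$ runs over the components of $\{v>0\}$. On each component $d(a)=d(b)=0$ and $d'(a+)\ge0\ge d'(b-)$. Therefore

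$$[d\,1_{(a,b)}]_*\le|d''|((a,b))+d'(a+)-d'(b-)\le2|d''|((a,b)).$$

Summing over the components gives the claim.

q.e.d.

### A Fixed Point Equation

The constant in Proposition 2 may be large, so a contraction in $H$ need not contract the seminorms (2.1). The next result shows that compactness overcomes this difficulty.

**Proposition 4**

Assume (D). Let $C\in L(Z;H)$ be compact in case $s$ and Hilbert–Schmidt in case $*$. Suppose that $\|Cv\|_H\le k\|v\|_H$ for all $v\in H$, with $0\le k<1$, and put $\Theta=C\circ N$. Then there is a constant $c$ such that, for every curve $g$ in $H$, the solution of

$$F(t)=g(t)+\Theta(F(t)) \tag{2.5}$$

satisfies $[F]\le c\,[g]$.

*Proof:*

We shall use the following principle twice. Let $\Xi:H\to H$ be a strict contraction for an equivalent norm. Let $\langle\cdot\rangle$ be a seminorm on curves, lower semicontinuous under uniform convergence, with $\langle\Xi(w)\rangle\le k'\langle w\rangle$ for some $k'<1$. Then the solution of $w=g+\Xi(w)$ is a curve, and

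$$\langle w\rangle\le\langle g\rangle/(1-k'). \tag{2.6}$$

Indeed, the Picard iterates starting from $0$ satisfy (2.6) and converge uniformly.

*Step 1: two finite rank projections.* By Proposition 2 and (2.3), there is $c_0$ such that for all $S$ with $|S|<\infty$,

$$\|SN(f)-SN(f')\|_H\le c_0|S|\,\|f-f'\|_H,\qquad[SN(w)]\le c_0|S|\,[w]. \tag{2.7}$$

Put $\varepsilon=(1-k)/4$. Choose an orthogonal projection $\Pi$ of finite rank in $H$ with $c_0|(I-\Pi)C|\le\varepsilon$.

For $e\in H$ we have $(\Theta(f),e)_H=(N(f),C^*e)_Z$. Splitting the components of $C^*e$ into positive and negative parts shows that this is a difference of convex Lipschitz functions of $f$. Hence

$$\Pi\Theta(f)=\sum_{i=1}^n\varphi_i(f)\,e_i,$$

where the $e_i$ run over an orthonormal basis of $\Pi H$ and its negatives, and the $\varphi_i:H\to R$ are convex with a common Lipschitz constant $\ell>0$.

Set $\nu=4n\ell c_1$ and choose $\kappa>0$ with $(nc_1+\nu)\kappa\le\varepsilon$. Then choose a second orthogonal projection $\Pi'$ of finite rank, with $\Pi'H\supset\Pi H$, such that $Q=I-\Pi'$ satisfies $c_0|QC|\le\kappa$.

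*Step 2: auxiliary mappings.* A continuous convex function on a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set [17]. So the set $\mathcal D$ where all the $\varphi_i$ are differentiable is dense. The vectors $\Pi'\nabla\varphi_i$ are bounded and lie in a finite dimensional space. We can therefore split $\mathcal D$ into finitely many nonempty sets $\mathcal D_1,\dots,\mathcal D_J$ such that

$$\|\Pi'(\nabla\varphi_i(f)-\nabla\varphi_i(f'))\|\le\kappa\qquad\text{for all }i\text{ and all }f,f'\in\mathcal D_j .$$

The closures of these sets cover $H$. Pick $f_j\in\mathcal D_j$ and define

$$\rho_{ij}(f)=\sup_{f'\in\mathcal D_j}\big(\varphi_i(f')+(\nabla\varphi_i(f'),f-f')\big)-(\nabla\varphi_i(f_j),f).$$

The supremum is at most $\varphi_i(f)$, with equality on $\overline{\mathcal D_j}$. The function $\rho_{ij}$ is convex, and it is Lipschitz with constant $1$ for the norm $\kappa\|v\|+2\ell\|Qv\|$. Proposition 2, applied with this norm, gives

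$$[\rho_{ij}(w)]\le c_1\big(\kappa[w]+2\ell[Qw]\big). \tag{2.8}$$

Let $M_j$ be the derivative of $\Pi\Theta$ at $f_j$. Since $\Theta$ is Lipschitz with constant $k$, we have $\|M_j\|\le k$. Put

$$\Theta_j(f)=M_jf+\sum_{i=1}^n\rho_{ij}(f)\,e_i+(I-\Pi)\Theta(f).$$

Then $\Theta_j=\Theta$ on $\overline{\mathcal D_j}$, and $Q\Theta_j=Q\Theta$ on $H$.

*Step 3: auxiliary equations.* Let $\langle w\rangle=[w]+\nu[Qw]$. By (2.7) and (2.8),

$$\langle\Theta_j(w)\rangle\le(k+\varepsilon+nc_1\kappa+\nu\kappa)[w]+2n\ell c_1[Qw]\le\frac{1+k}2\,\langle w\rangle .$$

The same computation with Lipschitz constants shows that $\Theta_j$ is a strict contraction for the norm $\|v\|+\nu\|Qv\|$. By (2.6), the unique solution of $F^j=g+\Theta_j(F^j)$ satisfies $[F^j]\le c[g]$.

*Step 4: selection.* The solution $F$ of (2.5) is a curve, because $\Theta$ is a strict contraction. For each $t$ there is $j$ with $F(t)\in\overline{\mathcal D_j}$. Then $F(t)=g(t)+\Theta_j(F(t))$, so $F(t)=F^j(t)$ by uniqueness. Proposition 3, applied to the coordinates $(F,e_i)$, gives $[\Pi F]\le c[g]$. Finally,

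$$F=\big(\Pi F+(I-\Pi)g\big)+(I-\Pi)\Theta(F).$$

By (2.7) we can apply (2.6) with $\Xi=(I-\Pi)\Theta$, the seminorm $[\cdot]$ and $k'=\varepsilon$. This gives $[F]\le c[g]$. None of the choices above depended on $g$.

q.e.d.

## 3. The Parametric Optimization Problem

Let $Y$ be a Hilbert space and $\alpha>0$. For $\tau\in[0,\delta]$ let $L_\tau\in L(H;Y)$, $z_\tau\in H$, and $I_\tau\in C^2(Y)$. We consider the problem of [18]:

$(P_\tau)$ Minimize $\;J_\tau(v)=I_\tau(L_\tau v)+\frac\alpha2\|v-z_\tau\|_H^2\;$ over $v\in K$.

Put $G(\tau,v)=z_\tau-\frac1\alpha L_\tau^*DI_\tau(L_\tau v)$. We assume:

**(H1)** $G:[0,\delta]\times H\to H$ is continuously Fréchet differentiable, and there is $\sigma>0$ such that

$$\|v-w\|_H^2-(G(\tau,v)-G(\tau,w),v-w)_H\ge\sigma\|v-w\|_H^2\qquad\forall\tau,v,w .$$

Then $J_\tau$ is strongly convex, and its unique minimizer is characterized by

$$u_\tau=P(F_\tau),\qquad F_\tau=G(\tau,u_\tau). \tag{3.1}$$

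Adding the variational inequalities for $u_\tau$ and $u_t$ gives

$$\sigma\|u_\tau-u_t\|_H\le\|G(\tau,u_t)-G(t,u_t)\|_H.$$

Thus $u$ is continuous. Since $\partial_\tau G$ is bounded on the compact set $[0,\delta]\times u([0,\delta])$, the same inequality shows that $u$ is Lipschitz. Hence so is $F$. We write

$$A_\tau=\frac1\alpha L_\tau^*D^2I_\tau(L_\tau u_\tau)L_\tau,\qquad\eta_\tau=\partial_\tau G(\tau,u_\tau),\qquad b_\tau(v,w)=(v+A_\tau v,w)_H .$$

Both $A_\tau=-D_vG(\tau,u_\tau)$ and $\eta_\tau$ are continuous in $\tau$, and $b_\tau(v,v)\ge\sigma\|v\|_H^2$. Moreover,

$$F_\tau'=\eta_\tau-A_\tau u_\tau'\qquad\text{for a.e. }\tau. \tag{3.2}$$

Together with (D) we shall use:

**(H2)** The operators $A_\tau$ have extensions in $L(Z;H)$ which are Lipschitz in $\tau$, and $\eta:[0,\delta]\to H$ has bounded variation.

If $Z=H$, then (H2) holds whenever $G$ has a locally Lipschitz derivative.

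To bring (3.1) into the form (2.5) we use the Peaceman–Rachford transformation [12]. Let $A$ be one of the operators $A_\tau$, and put

$$B=2(2I+A)^{-1},\qquad C=-(2I+A)^{-1}A,\qquad\Theta=C\circ N,$$

where the inverses are taken in $H$. Since $2P=I+N$,

$$f+AP(f)=g\iff f=Bg+\Theta(f). \tag{3.3}$$

For $v=(2I+A)w$ we have $\|Cv\|^2=\|Aw\|^2=\|v\|^2-4(w+Aw,w)$. Hence the norm $k$ of $C$ in $L(H;H)$ is less than $1$.

The next proposition is essentially known [18,11,4]. We include the short proof.

**Proposition 5**

Assume (H1). Assume also either that $K$ is polyhedric, in which case we read $Z=H$, or that (D) and (H2) hold. Then at every $\tau\in[0,\delta)$ the function $u$ has a right-derivative $q_\tau$ in the norm of $Z$. It is the unique solution in $H$ of

$$q_\tau=P'(F_\tau;\eta_\tau-A_\tau q_\tau). \tag{3.4}$$

The function $F$ has the right-derivative $F'_\tau=\eta_\tau-A_\tau q_\tau$ in the norm of $H$. For polyhedric $K$, equation (3.4) reads

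$$q_\tau\in S_K(F_\tau),\qquad b_\tau(q_\tau,v-q_\tau)\ge(\eta_\tau,v-q_\tau)_H\quad\forall v\in S_K(F_\tau). \tag{3.5}$$

*Proof:*

Take $A=A_\tau$. The derivative $\Theta'(F_\tau;\cdot)$ exists in the norm of $H$ and is Lipschitz with constant $k$. Let $d$ be the unique solution of $d=B\eta_\tau+\Theta'(F_\tau;d)$, or equivalently of $d+AP'(F_\tau;d)=\eta_\tau$. By (H1) and the Lipschitz continuity of $u$,

$$F_{\tau+\varepsilon}+Au_{\tau+\varepsilon}=F_\tau+Au_\tau+\varepsilon\eta_\tau+o(\varepsilon).$$

In view of (3.3), the quotient $d_\varepsilon=(F_{\tau+\varepsilon}-F_\tau)/\varepsilon$ satisfies $\|d_\varepsilon-d\|\le k\|d_\varepsilon-d\|+o(1)$. Thus $d_\varepsilon\to d$ and $q_\tau=P'(F_\tau;d)$. If $q$ is any solution of (3.4), then $\eta_\tau-Aq$ solves the equation for $d$, which gives uniqueness. For polyhedric $K$, (3.5) expresses that $q_\tau$ is the projection of $\eta_\tau-Aq_\tau$ onto $S_K(F_\tau)$.

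q.e.d.

Inequality (3.5) is the conclusion of [18, Theorem 2]. To state our improvement, we measure the remainder of the first-order expansion by

$$\omega(\varepsilon)=\Big(\int_0^{\delta-\varepsilon}\|u_{\tau+\varepsilon}-u_\tau-\varepsilon q_\tau\|_Z^2\,d\tau\Big)^{1/2}.$$

Proposition 5 gives only $\omega(\varepsilon)=o(\varepsilon)$.

**Theorem 1**

Assume (H1).

(a) If $K$ is polyhedric, then for every $\tau\in[0,\delta)$

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_\tau^{\tau+\varepsilon}\|q_t-q_\tau\|_H^2\,dt=0 .$$

(b) Assume (D) and (H2), and let the operators $A_\tau:Z\to H$ be compact. Then for every $s\in(1,3/2)$

$$F\in H^s(0,\delta;H),\qquad u\in H^s(0,\delta;Z),\qquad\omega(\varepsilon)\le c_s\,\varepsilon^s .$$

(c) Assume (D) and (H2), and let the operators $A_\tau:Z\to H$ be Hilbert–Schmidt and Lipschitz in $\tau$ for the Hilbert–Schmidt norm. Then there is $M$ such that for all $0\le\tau_0<\dots<\tau_n<\delta$

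$$\sum_{i=1}^n\|F'_{\tau_i}-F'_{\tau_{i-1}}\|_H\le M,\qquad\Big\|\sum_{i=1}^n|q_{\tau_i}-q_{\tau_{i-1}}|\Big\|_{L^2(\Omega)}\le M. \tag{3.6}$$

Moreover, $\omega(\varepsilon)\le M\varepsilon^{3/2}$.

*Proof:*

(a) We use an energy identity, as is done for the obstacle problem in [6, Theorem 4.4]. Testing (3.5) with $0$ and $2q_t$ gives $b_t(q_t,q_t)=(\eta_t,q_t)_H$.

Take means over $t\in(\tau,\tau+\varepsilon)$. The $q_t$ are bounded, and their mean $(u_{\tau+\varepsilon}-u_\tau)/\varepsilon$ tends to $q_\tau$. Since $A_t$ and $\eta_t$ are continuous, the mean of $b_\tau(q_t,q_t)$ tends to $(\eta_\tau,q_\tau)_H=b_\tau(q_\tau,q_\tau)$. Hence the mean of $b_\tau(q_t-q_\tau,q_t-q_\tau)$ tends to $0$, and coercivity gives the claim.

We prove (b) and (c) together, using the index $s$ for (b) and the index $*$ for (c).

*Step 1: localization.* Fix $\bar\tau\in[0,\delta]$ and put $A=A_{\bar\tau}$. By (3.3) and Proposition 4, the mapping $\mathcal R=(I+AP)^{-1}$ is Lipschitz on $H$, and

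$$[\mathcal R(g)]\le c\,[g]\qquad\text{for every curve }g. \tag{3.7}$$

Let $\Lambda=[a,a+r]\subset[0,\delta]$ be a neighbourhood of $\bar\tau$ relative to $[0,\delta]$. The length $r$ will be chosen small, and the constants $c$ in Steps 1–3 do not depend on it. Define on $\mathbb T$

$$\theta(t)=a+r|t|\quad(|t|\le1),\qquad E(t)=A-A_{\theta(t)} .$$

If $\lambda$ is the Lipschitz constant of $\tau\mapsto A_\tau$ for the norm $|\cdot|$, then

$$|E(t)|\le\lambda r,\qquad|E(t)-E(t')|\le\lambda r|t-t'|.$$

For an even curve $w$ in $H$ put

$$(Ww)(t)=\int_0^tE(t')w'(t')\,dt'.$$

The integrand is odd and periodic, so $Ww$ is again an even curve. By (3.1) and (3.2), the even curve $f=F\circ\theta$ satisfies

$$f=\mathcal R\big(g_0+WP(f)\big),\qquad g_0(t)=F_a+Au_a+\int_a^{\theta(t)}\eta_\tau\,d\tau. \tag{3.8}$$

The derivative of $g_0$ has bounded variation, so $[g_0]_*<\infty$. As $g_0$ is Lipschitz, it follows that $\int_{\mathbb T}\|\Delta_hg_0\|^2dt=O(\min(h^3,1))$. Thus $[g_0]_s<\infty$ as well.

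*Step 2: estimates for $W$.* Integration by parts, in the Stieltjes sense, gives

$$\sup_t\|Ww(t)\|_H\le3\lambda r\sup_t\|w(t)\|_Z. \tag{3.9}$$

Writing $E(t')=E(t)+(E(t')-E(t))$ under the integral, we also obtain

$$\|\Delta_h(Ww)(t)\|_H\le\|E(t)\Delta_hw(t)\|_H+\lambda r\min(h,2)\int_{t-h}^{t+h}\|w'\|_Z\,dt' .$$

The last term has norm at most $2\lambda r\,h\min(h,2)\|w'\|_{L^2(\mathbb T;Z)}$ in $L^2(\mathbb T)$. It therefore contributes at most $cr\|w'\|_{L^2(\mathbb T;Z)}$ to either seminorm.

In case $s$, the first term contributes at most $\lambda r\{w\}_s$. In case $*$, the function $E$ is even and Lipschitz with values in the Hilbert space of Hilbert–Schmidt operators, so it is an integral of its derivative. With the notation of (2.2), put

$$\beta=\beta_{E(0)}+\int_0^1\beta_{E'(t)}\,dt.$$

Then $\|\beta\|_{L^2(\Omega)}\le2\lambda r$, and $\|E(t)v\|_H\le\int_\Omega\beta|v|\,d\mu$ for all $t$. So the first term contributes at most $2\lambda r\{w\}_*$.

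Now take $w=P(f)$, where $f$ is any even curve in $H$. Proposition 2 gives $\{w\}\le c[f]$, and $\|w'\|_{L^2(\mathbb T;Z)}\le c\|f'\|_{L^2(\mathbb T;H)}\le c[f]$. Hence

$$[WP(f)]\le c\,r\,[f]. \tag{3.10}$$

*Step 3: iteration.* By (3.7), (3.9) and (3.10), we can choose $r$ so small that the right-hand side of (3.8), as a mapping of even curves $f$, has two properties. It is Lipschitz with constant $1/2$ for the uniform norm, and its seminorm is at most $c[g_0]+\frac12[f]$.

The iterates starting from $0$ then converge uniformly to the fixed point $F\circ\theta$, and their seminorms are at most $2c[g_0]$. By lower semicontinuity and Proposition 2,

$$[F\circ\theta]<\infty,\qquad\{u\circ\theta\}<\infty. \tag{3.11}$$

The relative interiors of finitely many such intervals $\Lambda$ cover $[0,\delta]$.

*Step 4: conclusion of (b).* From (3.11) and a partition of unity we get $F\in H^s(0,\delta;H)$ and $u\in H^s(0,\delta;Z)$. Extend $u$ to an element of $H^s(R;Z)$. The bound for $\omega$ follows from Plancherel's theorem and the inequality $|e^{i\varepsilon\xi}-1-i\varepsilon\xi|\le c|\varepsilon\xi|^s$.

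*Step 5: conclusion of (c).* Let $w=u\circ\theta$, let $w_h$ be its convolution with the kernel of Section 2, and let $0\le t_0<\dots<t_n<1$. For $0<\rho<1-t_n$,

$$\sum_i|w_h'(t_i+\rho)-w_h'(t_{i-1}+\rho)|\le\frac1{h^2}\int_{\mathbb T}|\Delta_hw|\,dt\qquad\text{a.e. in }\Omega .$$

We average over $\rho\in(0,\varepsilon)$, move the average inside the absolute values, and take norms in $L^2(\Omega)$. Letting first $h\downarrow0$ and then $\varepsilon\downarrow0$, we obtain

$$r\,\Big\|\sum_i|q_{\theta(t_i)}-q_{\theta(t_{i-1})}|\Big\|_{L^2(\Omega)}\le\{w\}_* .$$

The same argument applies to $F$, with the norm of $H$ in place of $|\cdot|$. This proves (3.6) for partitions inside $[a,a+r)$. Both sums increase under refinement, so the finite covering gives (3.6) in general.

In particular, $\sum_i\|q_{\tau_i}-q_{\tau_{i-1}}\|_Z^2\le M^2$. Applying this to arithmetic progressions of step $\rho$ and integrating over the initial point gives

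$$\int_0^{\delta-\rho}\|q_{\tau+\rho}-q_\tau\|_Z^2\,d\tau\le M^2\rho.$$

Since $u_{\tau+\varepsilon}-u_\tau-\varepsilon q_\tau=\int_0^\varepsilon(q_{\tau+\rho}-q_\tau)\,d\rho$, we conclude that $\omega(\varepsilon)\le M\varepsilon^{3/2}$.

q.e.d.

**Remark 1**

The hypotheses of [18] require $L_\tau$ to turn weakly small remainders into strongly small ones, which forces $L_\tau$ to be compact. For $Z=H$, the compactness assumed in (b) is therefore already part of that setting.

**Remark 2**

The proofs of (b) and (c) use only that $u_\tau=P(F_\tau)$ and that $2P-I$ is nonexpansive in $H$ and delta-convex. It follows that they also hold, for finite $\mu$, for pointwise constraints with $U$ as in Proposition 1(i), provided that the $F_\tau$ are bounded in $L^\infty(\Omega;R^m)$.

To see this, let $\pi$ be the projection onto a cube containing the values of all the $F_\tau$, and replace $2P_U-I$ by the nonexpansive mapping $(2P_U-I)\circ\pi$. On the cube, $2P_U-I$ agrees with a delta-convex mapping, by the cutoff argument in Proposition 1. Write $\pi=\pi^1-\pi^2$ as in Example 1. If $\varphi$ is convex with Lipschitz constant $\ell$, then $\varphi\circ\pi+\ell\sum_i(\pi^1_i+\pi^2_i)$ is a nondecreasing convex function of convex functions, hence convex. So the modified mapping is delta-convex.

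**Example 4**

We return to the control problem of [18, Example 5]. Let $\mathcal O\subset R^d$ be a bounded smooth domain.

*State equation:*

$$\partial_ty-\Delta y=\sum_{i=1}^mv_i(t)\psi_i(\tau,x)\quad\text{in }\mathcal O\times(0,T),$$

with zero initial and boundary values.

*Cost functional:*

$$J_\tau(v)=\tfrac12\|y(T)-z_d\|^2_{L^2(\mathcal O)}+\tfrac\alpha2\|v\|^2_{L^2(0,T;R^m)},\qquad z_d\in L^2(\mathcal O).$$

*Constraints:*

$$\tfrac12\sum_{i=1}^m a_iv_i(t)^2\le1\quad\text{for a.e. }t,\qquad a_i>0 .$$

Assume that $\psi_i\in C^{1,1}([0,\delta];L^2(\mathcal O))$. Here $H=Z=L^2(0,T;R^m)$, and (D) holds by Example 3. The operator

$$L_\tau v=\sum_i\int_0^Tv_i(t)\,e^{(T-t)\Delta}\psi_i(\tau)\,dt$$

is linear in $\psi$, and the square of its Hilbert–Schmidt norm is at most $T\sum_i\|\psi_i(\tau)\|^2$. Thus $A_\tau=\alpha^{-1}L_\tau^*L_\tau$ is Lipschitz in the Hilbert–Schmidt norm, and $\eta_\tau$ is Lipschitz. Parts (b) and (c) of Theorem 1 apply, whatever the structure of the set of times at which the constraint is active.

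## 4. Second Derivative and Sharpness of the Assumptions

In [18, Section 4] the second right-derivative is obtained on the assumption that the cones $S_K(F_\tau)$ are images of one cone under a differentiable family of isomorphisms. For almost every $\tau$, Theorem 1 gives existence without this assumption.

**Proposition 6**

Under the assumptions of Theorem 1(c), the function $\tau\mapsto F'_\tau$ is differentiable in $H$ for a.e. $\tau$. If, in addition, $\Omega$ is a bounded open subset of $R^d$ with Lebesgue measure, then for a.e. $\tau$ the limit

$$q'_\tau=\lim_{\varepsilon\to0}\frac{q_{\tau+\varepsilon}-q_\tau}\varepsilon$$

exists in the weak-$*$ topology of $R^m$-valued Radon measures on $\overline\Omega$.

*Proof:*

A function of bounded variation with values in a Hilbert space is differentiable almost everywhere. This gives the first claim.

By (3.6), the variation $V(\tau)$ of $q$ on $[0,\tau]$ in the norm of $L^1(\Omega;R^m)$ is finite. Let $(\varphi_j)$ be a dense sequence in $C(\overline\Omega;R^m)$. For a.e. $\tau$, the monotone function $V$ and all the functions $(q_\tau,\varphi_j)_Z$ are differentiable. At such a point the difference quotients of $q$ are bounded in $L^1$ and converge against every $\varphi_j$. Hence they converge weakly-$*$.

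q.e.d.

Measures cannot be avoided. For $u_\tau=(g-\tau)^+$ with $g$ smooth, as in [18, Example 7], the derivative $q_\tau'$ at a regular value of $g$ is $|\nabla g|^{-1}$ times the surface measure on $\{g=\tau\}$.

The exponent $3/2$ is optimal even for $H=R$. The solution $u_\tau=(\tau-\frac12)^+$ is not in $H^{3/2}(0,1)$, and its remainder $\omega(\varepsilon)$ is of exact order $\varepsilon^{3/2}$.

In the remaining examples we take $Y=H$, $L_\tau=I$, $\alpha=1$ and $I_\tau(y)=\frac12(Ay,y)$, where $A$ is self-adjoint and $I+A$ is coercive. Thus $G(\tau,v)=z_\tau-Av$. We use the fact that $u\in H^s(0,\delta;H)$, $1<s<2$, implies

$$\int_0^{\delta-h}\|q_{\tau+h}-q_\tau\|_H^2\,d\tau\le c\,h^{2s-2}. \tag{4.1}$$

**Example 5**

*In (b), condition (D) cannot be replaced by polyhedricity.*

For $n\ge2$ let $U_n$ be a regular $2^n$-gon inscribed in the unit circle. Let $H$ be the $\ell^2$ sum of copies of $R^2$, and put

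$$K=\prod_{n\ge2}n^{-1}U_n,\qquad A=0,\qquad z_\tau=\big(2n^{-1}(\cos\tau,\sin\tau)\big)_{n\ge2},\qquad\delta=2\pi.$$

Let $u=P(f)$ and $v\in S_K(f)$. Each $v_n$ is a feasible direction of the corresponding polygon. The products $(f_n-u_n)\cdot v_n$ are nonpositive and add up to $0$, so they all vanish. The finite truncations of $v$ therefore lie in $C_K(u)\cap(f-u)^\perp$, and $K$ is polyhedric.

Let $\zeta_n(\tau)$ be the speed of the point $P_{U_n}(2\cos\tau,2\sin\tau)$, and let $h=\pi2^{-n}$. The edges of $U_n$ have half-length $\sin h\le2\sin(h/2)$. So this point moves only when $\tau$ is within $h/2$ of the angle of an edge normal. These angles are $2h$ apart, whence $\zeta_n(\tau)\zeta_n(\tau+h)=0$ a.e.

Also, $\int_0^\pi\zeta_n\,d\tau$ is half the perimeter of $U_n$, which is at least $2$. The left-hand side of (4.1) is thus at least $n^{-2}\int_0^\pi\zeta_n^2\,d\tau\ge n^{-2}$. Consequently $u\notin H^s$ for every $s>1$.

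**Example 6**

*In (b), compactness cannot be omitted, although it is not needed for Proposition 5.* The example uses repeated folding. Solution paths with exponentially many kinks are also constructed in [13].

Let $K$ be the nonnegative cone of $H=Z=\ell^2(\mathbb N_0;R^2)$. Then (D) holds, and $N$ is the componentwise absolute value. In the $j$-th plane we use the orthonormal coordinates

$$x_j=(f_j^1-f_j^2)/\sqrt2,\qquad y_j=(f_j^1+f_j^2)/\sqrt2.$$

In these coordinates $N$ maps $(x_j,0)$ to $(0,|x_j|)$.

Let $S$ be the self-adjoint isometry which fixes $x_0$ and exchanges $y_j$ with $x_{j+1}$ for every $j\geq0$. For $0<\rho<1$ put

$$C=\rho S,\qquad A=-2C(I+C)^{-1}.$$

Then $I+A=(I-C)(I+C)^{-1}$ is coercive, and (3.3) holds with this $C$ and with $B=I+C$. Choose the affine function $z_\tau$, $0\le\tau\le1$, so that $Bz_\tau$ has the coordinates $x_0=\tau$, $x_j=-(\rho/2)^j$ for $j\ge1$, and $y_j=0$ for all $j$. Substitution into (3.3) shows that $F_\tau$ has the coordinates

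$$y_j=0,\qquad x_j=(\rho/2)^jX_j(\tau),\qquad\text{where }X_0=\tau,\quad X_{j+1}=2|X_j|-1 .$$

For $j\ge2$ the slope of $X_j$ alternates between $2^j$ and $-2^j$ on consecutive intervals of length $h=2^{1-j}$. The $x_j$-coordinate of $u_\tau$ is half that of $F_\tau$. So the left-hand side of (4.1) is at least $\rho^{2j}/2$. Given any $s\in(1,3/2)$, we obtain $u\notin H^s$ by taking $\rho>2^{1-s}$.

**Example 7**

*For (3.6), the Hilbert–Schmidt class cannot be replaced by any Schatten class of order $p>2$.*

Let $H=Z=\ell^2\times L^2(0,1)$ and $K=\{(v,w)\mid v\ge0\}$. This is a case of Example 1. For $i\ge1$ let $r_i$ be the Rademacher functions, and put

$$a_i=(i+3)^{-1/2},\qquad h_i=\frac{a_i}{\log(i+3)},\qquad\tau_i=\frac1{i+1}.$$

Then $\sum h_i^2<\infty$ and $\sum a_ih_i=\infty$. For $0\le\tau\le1$ define

$$Sv=\sum_ia_iv_ir_i,\qquad A(v,w)=(S^*w,Sv),\qquad z_\tau=\big((h_i(\tau-\tau_i))_i,\,0\big).$$

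We have $\|A\|\le1/2$. The nonzero singular values of $A$ are the $a_i$, each taken twice, so $A$ belongs to every Schatten class of order $p>2$. Minimizing first over $w$ and then over $v$ gives

$$w=-Sv,\qquad v_i=\frac{h_i(\tau-\tau_i)^+}{1-a_i^2}.$$

The $L^2(0,1)$-components of $F_\tau$ and $u_\tau$ both equal $w$. At $\tau_i$ the right-derivative of $w$ jumps by a function of modulus at least $a_ih_i$ a.e. in $(0,1)$. Hence both bounds in (3.6) fail, while Theorem 1(b) still applies.

## References

[1] S. Blomeyer, C. Christof, Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979, 2026.

[2] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[3] G. Bourdaud, Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, J. Funct. Anal. 97 (1991), 351–360.

[4] C. Christof, G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, Appl. Math. Optim. 81 (2020), 23–62.

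[5] C. Christof, G. Wachsmuth, Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control, arXiv:2112.12018, 2021.

[6] C. Christof, G. Wachsmuth, Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems, arXiv:2308.15289, 2023.

[7] C.N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, Trans. Amer. Math. Soc. 334 (1992), 281–301.

[8] J. Duda, On inverses of δ-convex mappings, Comment. Math. Univ. Carolin. 42 (2001), 281–297.

[9] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan 29 (1977), 615–631.

[10] P. Hartman, On functions representable as a difference of convex functions, Pacific J. Math. 9 (1959), 707–713.

[11] A.B. Levy, Sensitivity of solutions to variational inequalities on Banach spaces, SIAM J. Control Optim. 38 (1999), 50–60.

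[12] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964–979.

[13] J. Mairal, B. Yu, Complexity analysis of the Lasso regularization path, Proc. 29th International Conference on Machine Learning, 2012.

[14] F. Mignot, Contrôle dans les inéquations variationnelles elliptiques, J. Funct. Anal. 22 (1976), 130–185.

[15] R. Musina, A.I. Nazarov, A note on truncations in fractional Sobolev spaces, arXiv:1701.04425, 2017.

[16] P. Oswald, On the boundedness of the mapping $f\to|f|$ in Besov spaces, Comment. Math. Univ. Carolin. 33 (1992), 57–66.

[17] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[18] J. Sokołowski, Differential stability of solutions to constrained optimization problems, INRIA, Rapport de Recherche No. 312, 1984.

[19] L. Veselý, L. Zajíček, Delta-convex mappings between Banach spaces and applications, Dissertationes Math. 289 (1989), 1–52.
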